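# UNIFORM ERGODICITY OF AN ALTERNATING DISCRETE AND CONTINUOUS SCHEME: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay, Keenan and Veldhuis sample a posterior distribution for hormone pulse times and secretory parameters by alternating two moves. One is a nearest-neighbor Metropolis step on a finite ordered set. The other is a reflected diffusion on a compact, connected Riemannian manifold with boundary. They prove convergence in total variation by way of irreducibility, Harris recurrence and aperiodicity. We give a short proof under their hypotheses, which allow any $C^2$ log-posterior density. The transition kernel dominates a fixed multiple of the kernel that always steps down the ordered set, and the latter chain is soon a single diffusion. Doeblin's contraction argument, written out in full, then gives convergence at a geometric rate, uniformly in the initial distribution.

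2020 *Mathematics Subject Classification.* Primary 60J05; Secondary 60J22, 62F15.

*Key words and phrases.* Simulation by diffusion, Metropolis algorithm, minorization, uniform ergodicity.

**1. Introduction.** A record of pituitary hormone concentrations reveals neither the times at which secretory bursts began nor the rates of secretion and elimination. Chattopadhyay, Keenan and Veldhuis [4] treat both as unknowns in a Bayesian model. The candidate sets of pulse times form a finite ordered collection $\mathbb T$. The remaining parameters range over a compact, connected Riemannian manifold $\bar\Theta$ with $C^3$ boundary. The posterior $\pi$ on $\mathbb T\times\bar\Theta$ has density proportional to $e^{-H}$, where $H$ is of class $C^2$ in the continuous variable.

Their sampler repeats a Metropolis move between neighbors in $\mathbb T$, followed by a reflected diffusion of fixed duration on $\bar\Theta$. Related uses of diffusions for simulation appear in Grenander and Miller [8] and Keenan and Shorter [11]. The main theorem of [4] (Theorem 4.13, with the invariant measure identified in Theorem 4.12) states that the law of the sampler tends to $\pi$ in total variation from every initial distribution.

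The proof in [4] is the only one we know of for this chain. It studies the iterated transition densities, establishes irreducibility, obtains Harris recurrence from resolvent estimates, and excludes periodicity. It then appeals to the convergence theory in Revuz [15]. General criteria, such as those of Tierney [18] and Forré [6], could replace some of these steps, but they leave the convergence itself to a general theorem with a substantial proof.

Here all of these steps are replaced by one inequality between kernels, (4.1) below. Under the same hypotheses we show that there are an integer $k\ge1$ and an $\varepsilon\in(0,1)$ such that, after $n$ iterations from any initial distribution, the total variation norm of the error is at most $2(1-\varepsilon)^{\lfloor n/k\rfloor}$ (Theorem 4.3). No result of [4] and no convergence theorem for Markov chains is invoked.

The next section describes the idea and its antecedents. Section 3 defines the chain, and Section 4 proves the theorem. The diffusion enters through invariance and one lower bound. That bound follows at once from the classical positivity theorem on which [4] also rests. Since [4] quotes that theorem for $C^\infty$ potentials, Section 5 derives the bound directly for $C^2$ potentials.

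**2. Probabilistic basis of the argument.** Think of $\mathbb T$ as a ladder. Whatever the value of the continuous parameter, the sampler has a probability bounded away from zero of going down one rung, or of staying put if it is already at the bottom. It may therefore descend to the bottom and wait there. While it waits, it runs one fixed diffusion, which partly forgets its starting point. So a fixed fraction of the law of the sampler is the same for all starting points, and only the remaining fraction can carry any error.

The last step is the classical argument of Doeblin [5]; see Meyn and Tweedie [13, Theorem 16.2.4]. Minorization has been applied to samplers built from several component moves by Tierney [18], Roberts and Rosenthal [16], and Johnson, Jones and Neath [10]. Forgetting the past at the end of a ladder is an idea from simulated tempering, used by Geyer and Thompson [7] and by Brooks, Fan and Rosenthal [3]. These ideas are not ours. Our contribution is to show that they reduce the theorem of [4] to a few lines.

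**3. The alternating scheme.** Let $\bar\Theta$ be as in the Introduction, with volume measure $\lambda$. We identify $\mathbb T=\{\mathcal T_1\prec\dots\prec\mathcal T_N\}$ with $\{1,\dots,N\}$, and put $S=\mathbb T\times\bar\Theta$. The functions $H_i=H(\mathcal T_i,\cdot)$ belong to $C^2(\bar\Theta)$. Constants $t_0>0$ and $0<\xi\le\frac12$ are fixed.

3.1. *The diffusion for a given pulse time set.* For $h\in C^2(\bar\Theta)$, let $m$ be the probability measure proportional to $e^{-h}\lambda$, and let

$$Av=\tfrac12\Delta v-\tfrac12\langle\nabla h,\nabla v\rangle=\tfrac12e^{h}\operatorname{div}(e^{-h}\nabla v).$$

As in [4], the reflected diffusion is specified by the Neumann problem for $A$. Its transition kernels $Q^t$ form a Markov semigroup, and for $f\in C(\bar\Theta)$ the function $v(t,\cdot)=Q^tf$ is the classical solution of

$$\partial_tv=Av,\qquad \partial v/\partial n=0\ \text{ on }\partial\Theta,\qquad v(t,\cdot)\to f\ \text{ uniformly as }t\downarrow0.$$

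Here "classical" means that $\partial_tv$ and the space derivatives up to order two are continuous on $(0,\infty)\times\bar\Theta$. This is the usual regularity for a $C^1$ drift and a $C^3$ boundary (see [12, Chapter IV]). The divergence theorem gives

$$\int(\partial_tv)\,\phi\,dm=-\frac12\int\langle\nabla v,\nabla\phi\rangle\,dm,\qquad \phi\in C^1(\bar\Theta),\ t>0.\tag{3.1}$$

RESULT 3.1 (Ito [9]; Sato and Ueno [17]). If $h\in C^\infty(\bar\Theta)$ and $t>0$, then $Q^t(\theta,d\theta')$ has a density with respect to $\lambda$ that is continuous and strictly positive on $\bar\Theta\times\bar\Theta$.

LEMMA 3.2. Let $h\in C^2(\bar\Theta)$. Then (i) $mQ^t=m$ for all $t\geq 0$; and (ii) there are an integer $r\ge1$ and a $\delta\in(0,1]$ such that $Q^{rt_0}(\theta,\cdot)\ge\delta m$ for all $\theta\in\bar\Theta$.

*Proof.* Taking $\phi=1$ in (3.1) shows that $\int Q^tf\,dm$ does not depend on $t$, which is (i). When the conclusion of Result 3.1 holds, (ii) holds with $r=1$, because a positive continuous function on a compact set has a positive minimum. For general $h\in C^2$, (ii) is proved in Section 5. □

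In [4] the conclusion of Result 3.1 is used for $C^2$ potentials. A reader who grants the same may take $r=1$ and omit Section 5.

3.2. *The chain and its target.* Put $w_i=e^{-H_i}$ and $Z=\sum_i\int w_i\,d\lambda$. The posterior is

$$\pi(\{i\}\times B)=Z^{-1}\int_Bw_i\,d\lambda.\tag{3.2}$$

Write $m_i$ and $Q_i$ for the measure $m$ and the kernel $Q^{t_0}$ that correspond to $h=H_i$. One iteration from $(i,\theta)$ is as follows.

**Step 1. (Jump):** Choose $j\in\{1,\dots,N\}$ with probability $J_\theta(i,j)$, where

$$J_\theta(i,j)=\xi\min\{1,\,w_j(\theta)/w_i(\theta)\}\quad\text{if }|i-j|=1,$$

$J_\theta(i,j)=0$ if $|i-j|>1$, and $J_\theta(i,i)$ is the remaining probability.

**Step 2. (Diffusion):** Draw $\theta'$ from $Q_j(\theta,\cdot)$. The new state is $(j,\theta')$.

The transition kernel of the chain is thus

$$P((i,\theta),\{j\}\times B)=J_\theta(i,j)\,Q_j(\theta,B).\tag{3.3}$$

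**4. Justification of the algorithm.** For a signed measure $\sigma$ on $S$, write $\|\sigma\|=|\sigma|(S)$. Let $r$ and $\delta$ be given by Lemma 3.2(ii) for $h=H_1$, and let $\rho$ be the measure $m_1$ placed on $\{1\}\times\bar\Theta$. Set

$$L=\max_{2\le i\le N}\ \max_{\theta\in\bar\Theta}\,(H_{i-1}(\theta)-H_i(\theta))_+,$$

with $L=0$ if $N=1$. By compactness $L$ is finite. Finally, put

$$a=\xi e^{-L},\qquad k=N-1+r,\qquad \varepsilon=a^k\delta\in(0,1).$$

LEMMA 4.1. $\pi P=\pi$.

*Proof.* For neighbors $i,j$ we have $w_iJ_\theta(i,j)=\xi\min\{w_i,w_j\}$. Hence $w_iJ_\theta(i,j)$ is symmetric in $i$ and $j$, and $\sum_iw_iJ_\theta(i,j)=w_j$. By (3.3) and Lemma 3.2(i),

$$\pi P(\{j\}\times B)=Z^{-1}\int w_j(\theta)\,Q_j(\theta,B)\,\lambda(d\theta)=Z^{-1}\int_Bw_j\,d\lambda.\qquad\square$$

LEMMA 4.2. $P^k(x,\cdot)\ge\varepsilon\rho$ for every $x\in S$.

*Proof.* Put $i^-=\max\{i-1,1\}$. Then $J_\theta(i,i^-)\ge a$ for all $i$ and $\theta$. For $i\ge2$ this follows from the definition of $L$, and for $i=1$ from $J_\theta(1,1)\ge1-\xi\ge\xi$. Let $D$ be the Markov kernel that replaces $i$ by $i^-$ and then performs Step 2. By (3.3),

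$$P\ge aD.\tag{4.1}$$

After $N-1$ steps of $D$, the state lies in $\{1\}\times\bar\Theta$. On that set $D$ acts as $Q_1$, so $r$ further steps give $D^k(x,\cdot)\ge\delta\rho$ by Lemma 3.2(ii). Therefore $P^k(x,\cdot)\ge a^kD^k(x,\cdot)\ge\varepsilon\rho$. □

THEOREM 4.3. In the setting of Section 3, the posterior $\pi$ is invariant for $P$, and for every probability measure $\mu$ on $S$ and every $n\ge0$,

$$\|\mu P^n-\pi\|\le2(1-\varepsilon)^{\lfloor n/k\rfloor}.$$

In particular, $\|\mu P^n-\pi\|\to0$, and $\pi$ is the only invariant probability measure.

*Proof.* By Lemma 4.2, $R(x,\cdot)=P^k(x,\cdot)-\varepsilon\rho$ is a nonnegative kernel of total mass $1-\varepsilon$. If $\sigma(S)=0$, then $\sigma P^k=\sigma R$, and so

$$\|\sigma P^k\|\le(1-\varepsilon)\|\sigma\|.$$

Also, $P$ preserves total mass and does not increase the norm. By Lemma 4.1, $\mu P^n-\pi=(\mu-\pi)P^n$. Apply the displayed inequality $\lfloor n/k\rfloor$ times, beginning with $\sigma=\mu-\pi$, whose norm is at most 2. Uniqueness follows by taking $\mu$ invariant. □

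Theorem 4.3 contains Theorems 4.12 and 4.13 of [4].

**5. Application of Nash's method to $C^2$ potentials.** We now prove Lemma 3.2(ii) for every $h\in C^2(\bar\Theta)$, without Result 3.1. The method is that of Nash [14], with the customary duality step (see Bakry, Gentil and Ledoux [2, Chapter 6]). It applies because the chain may wait at the bottom of the ladder, so that we are free to take $r$ large. We use the Sobolev–Poincaré inequality, the standard consequence of the Sobolev and Rellich–Kondrakov theorems on a compact, connected manifold with $C^1$ boundary.

RESULT 5.1 (see Aubin [1, Chapter 2]). There are $p>2$ and $C_0<\infty$ such that

$$\inf_{b\in\mathbb R}\|u-b\|_{L^p(\lambda)}\le C_0\|\nabla u\|_{L^2(\lambda)},\qquad u\in C^1(\bar\Theta).$$

From now on, norms are taken with respect to $m$. The density of $m$ is bounded above and away from zero. Moreover, if $\int u\,dm=0$, then $\|u\|_p\le2\|u-b\|_p$ for every constant $b$. Hence, for some $C>0$,

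$$\|u\|_p\le C\|\nabla u\|_2\qquad\text{whenever }u\in C^1(\bar\Theta)\text{ and }\int u\,dm=0.\tag{5.1}$$

*Proof of Lemma 3.2(ii).* Let $f\ge0$ be continuous with $\int f\,dm=1$. Put $u=Q^tf-1$ and $y(t)=\|u\|_2^2$. By Lemma 3.2(i), $\int u\,dm=0$ and $\|u\|_1\le2$. By (3.1), $y'=-\|\nabla u\|_2^2$. With $\kappa=1-2/p>0$, Hölder's inequality and (5.1) give

$$y^{1+\kappa}\le\|u\|_1^{2\kappa}\|u\|_p^2\le4^\kappa C^2\|\nabla u\|_2^2.$$

Thus $y'\le-cy^{1+\kappa}$, where $c=4^{-\kappa}C^{-2}$. If $y(t)>0$, then $y$ is positive on $(0,t]$ and $(y^{-\kappa})'\ge c\kappa$ there. In every case, therefore,

$$y(t)\le(c\kappa t)^{-1/\kappa}.$$

The bound does not involve $f$. Choose the integer $r$ so large that it is at most $\frac12$ at $t=rt_0/2$, and fix this $t$.

Let $g$ be a second continuous probability density with respect to $m$. By (3.1), the function $s\mapsto\int (Q^sg)(Q^{2t-s}f)\,dm$ has derivative zero on $(0,2t)$. Compare its values at $s=0$ and $s=t$, and apply the Cauchy–Schwarz inequality:

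$$\int g\,Q^{2t}f\,dm=\int (Q^tg)(Q^tf)\,dm=1+\int(Q^tg-1)(Q^tf-1)\,dm\ge\frac12.$$

Since $Q^{2t}f$ is continuous and $m$ has full support, letting $g$ concentrate at a point $\theta$ gives $Q^{2t}f(\theta)\ge\frac12$. By homogeneity, $Q^{rt_0}f(\theta)\ge\frac12\int f\,dm$ for every continuous $f\ge0$. Finite Borel measures on $\bar\Theta$ are regular, so $Q^{rt_0}(\theta,\cdot)\ge\frac12m$. □

**6. Summary.** For finitely many pulse time sets, a compact, connected parameter manifold and a $C^2$ log-posterior density, the alternating scheme converges to the posterior geometrically and uniformly in its starting point. Each of the two moves preserves the posterior. The chain can always descend to the first pulse time set, and the diffusion there supplies a component common to all starting points. The other $N-1$ diffusions enter only through their invariant measures. The constant $\varepsilon$ comes from a single route through $\mathbb T$ and may be very small, so the bound is not proposed as a guide to run lengths in practice.
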